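# On the C-Factors of Causal Models with Hidden Variables: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal model with hidden variables constrains the distribution of its observed variables. Tian and Pearl (2002) derived such constraints from a theorem stating that certain functions $Q[H]$ split into c-factors, each computable from $Q[H]$. This paper gives a short proof of that theorem for arbitrary hidden variables. Once the arrows leaving observed variables are cut, all the values $Q[S](v)$ become probabilities of events under one distribution, and the c-components become independent. The theorem is then the chain rule.

## 1 Introduction

The observed margin of a Bayesian network may satisfy equalities that are not conditional independencies [Robins, 1986, Verma and Pearl, 1990]. In the network $A\to B\to C\to D$ with a hidden common parent of $B$ and $D$, for example,

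$$\sum_b P(d|a,b,c)P(b|a)\quad\text{does not depend on } a. \tag{1}$$

Tian and Pearl (2002) gave a recursive procedure for finding such constraints. Their main result is the decomposition theorem that justifies it: their Lemma 2, stated here as Theorem 1.

The original proof establishes two parts of the theorem by a simultaneous induction, following the c-components as the last variable is removed. The shortest alternative we know has three stages:

1. Reduce to hidden variables without parents [Evans, 2016].
2. Show that the resulting models are closed under factorization and under removal of childless nodes [Evans, 2018, Proposition 2.11].
3. Recover the factors by an induction with a strengthened hypothesis [Evans and Richardson, 2019, Proposition 3.6].

Other derivations of the constraints first develop a calculus of kernels and fixing [Richardson et al., 2023] or of potential outcomes [Zhao, 2025]. Our proof needs neither the reduction, nor the induction that recovers the factors, nor a calculus. The only property of Bayesian networks it uses is that childless nodes can be summed out.

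The network we work in is not new. It is the random part of the single-world intervention graph of Richardson and Robins (2013) in which every observed node is split. Node splitting has been applied to identification [Shpitser et al., 2020] and, with post-selection, to Verma constraints [Zhang and Wang, 2024]. Reading c-factors as probabilities of joint counterfactual events is also known; see [Correa et al., 2021]. Our contribution is the direct deduction of the whole theorem from this representation.

Section 2 introduces the cut network, and Section 3 proves the theorem. Section 4 deduces that the procedure is sound, and Section 5 that projection does not change its output. Section 6 concludes. The Appendix, on which nothing else depends, gives a short proof of a converse due to Evans (2018).

## 2 Bayesian Networks with Cut Arrows

Let $G$ be a DAG over observed variables $V$ and hidden variables $U$, with a table $P(n|pa_N)$ for each node $N$. Hidden variables may have parents of either kind. Lowercase letters denote values. We use discrete notation and treat general domains at the end of Section 3. For $S\subseteq V$, define

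$$Q[S](v)=\sum_u\ \prod_{N\in S\cup U}P(n|pa_N). \tag{2}$$

Thus $Q[V]=P(v)$ and $Q[\emptyset]=1$.

We keep the notation of Tian and Pearl.

- $U(S)$ is the set of hidden ancestors of $S$ in the subgraph induced by $S\cup U$, and $G(S)$ is the subgraph induced by $S\cup U(S)$.
- For $X,Y\in V$, we call $X$ an *effective parent* of $Y$ if some directed path from $X$ to $Y$ has no observed internal node. The set $Pa^+(S)$ consists of $S$ and the effective parents of its members.
- A set $W\subseteq C\subseteq V$ is *ancestral* in $G(C)$ if it contains its observed ancestors in that graph. Equivalently, breaking paths at their observed nodes, no member of $C\setminus W$ is an effective parent of a member of $W$.

Summing out nodes, children before parents, gives the following standard fact about any Bayesian network.

**(M)** *If a set of nodes contains the parents of its members, its marginal distribution is the product of its tables.*

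Now fix a value $v$ of $V$. In every table, set the observed *parents* to their values in $v$. The result is a Bayesian network on the same variables, which we call the *cut network*. Its graph $G^*$ is $G$ without the arrows that leave observed nodes. Write $P^*_v$ for its distribution, and $E_S$ for the event that the variables in $S$ take their values in $v$. The nodes of $V\setminus S$ are childless in $G^*$, and summing them out gives

$$Q[S](v)=P^*_v(E_S)\qquad\text{for every } S\subseteq V. \tag{3}$$

The point of (3) is that the distribution on the right is the same for all $S$.

The set formed by $S$ and its ancestors in $G^*$ is $S\cup U(S)$, because a directed path within $S\cup U$ from a hidden node to $S$ can be stopped at its first observed node.

**Lemma 1** *(a) The distribution of $S$ under $P^*_v$ depends on $v$ only through the effective parents of members of $S$. In particular, $Q[S]$ is a function of $Pa^+(S)$.*

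*(b) If $W$ is ancestral in $G(C)$, then $\sum_{c\setminus w}Q[C]=Q[W]$.*

*Proof:* (a) By (M), this distribution is determined by the tables of $S\cup U(S)$. The observed parents in those tables are effective parents of members of $S$.

(b) The topologically last member $X$ of $C\setminus W$ is not an effective parent of any member of $C$. By (a), changing $x$ does not change the distribution of $C$. Summing $P^*_v(E_C)$ over $x$ is therefore ordinary marginalization, and gives $Q[C\setminus\{X\}]$. Repeat until only $W$ remains. □

## 3 C-components as Independent Blocks

Tian and Pearl define the *c-components* of $G(H)$ as follows. Hidden nodes are grouped into classes by repeatedly joining those that are adjacent or share a child. The observed children of each class form a c-component, and an observed node with no hidden parent forms one by itself.

Let $G^*(H)$ be the subgraph of $G^*$ induced by $H\cup U(H)$. In this graph the only neighbors of an observed node are its hidden parents. The definition therefore says that *two members of $H$ lie in the same c-component exactly when they are connected in $G^*(H)$.*

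**Theorem 1** [Tian and Pearl, 2002, Lemma 2] *Let $H\subseteq V$, and let $H_1,\dots,H_l$ be the c-components of $G(H)$. Let $X_1<\dots<X_k$ be a topological order of $H$ in $G(H)$, and put $H^{(i)}=\{X_1,\dots,X_i\}$, with $H^{(0)}=\emptyset$. The following statements hold, those with quotients wherever the denominators $Q[H^{(i-1)}]$ involved are nonzero.*

*(i) $Q[H]=\prod_j Q[H_j]$.*

*(ii) Each c-factor $Q[H_j]$ is computable from $Q[H]$, by*

$$Q[H_j]=\prod_{\{i|X_i\in H_j\}}\frac{Q[H^{(i)}]}{Q[H^{(i-1)}]},\qquad Q[H^{(i)}]=\sum_{h\setminus h^{(i)}}Q[H]. \tag{4}$$

*(iii) The quotient $Q[H^{(i)}]/Q[H^{(i-1)}]$ depends only on $Pa^+(T_i)$, where $T_i$ is the c-component of $X_i$ in $G(H^{(i)})$.*

*Proof:* By (M), the distribution of $H\cup U(H)$ under $P^*_v$ is the product of its tables. Each table involves only one connected component of $G^*(H)$. Hence $H_1,\dots,H_l$ are independent under $P^*_v$, and (3) gives (i).

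Let $X_i\in H_j$. By (3), and then by independence,

$$\frac{Q[H^{(i)}]}{Q[H^{(i-1)}]}=P^*_v\big(E_{X_i}\,\big|\,E_{H^{(i-1)}}\big)=P^*_v\big(E_{X_i}\,\big|\,E_{H^{(i-1)}\cap H_j}\big). \tag{5}$$

By the chain rule, the product of the right side over $X_i\in H_j$ is $P^*_v(E_{H_j})=Q[H_j]$. This is the first formula in (4). The second is Lemma 1(b).

Finally, (5) with $H^{(i)}$ in place of $H$ shows that the quotient equals $Q[T_i]/Q[T_i\setminus\{X_i\}]$. By Lemma 1(a), this depends only on $Pa^+(T_i)$. □

**Zero probabilities.** By (3), $Q[S](v)\ge Q[H](v)\ge P(v)$ for $S\subseteq H$. All the quotients are therefore defined when $Q[H](v)>0$, and in particular when $P(v)>0$. The condition on denominators is implicit in the original statement, and some such condition is necessary. In the network $A\to B$, the observed distribution does not determine $Q[\{B\}]=P(b|a)$ when $P(a)=0$.

**General domains.** Let the observed tables be densities with respect to $\sigma$-finite measures, let the hidden tables be arbitrary probability kernels, and read sums as integrals. Then (3) says that $Q[S](v)$ is the density of $S$ under $P^*_v$, evaluated at $s$. For the versions defined by (2), Tonelli's theorem gives Lemma 1 pointwise. It also gives independence in the pointwise form $Q[S]=\prod_jQ[S\cap H_j]$ for all $S\subseteq H$. Eq. (5) is the cancellation of the factors with index other than $j$. The same proof thus applies wherever the denominators are positive and finite.

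## 4 Deriving Constraints

### 4.1 An example

For the network of Section 1, the only edges of $G^*$ run from the hidden node to $B$ and $D$. The c-components are $\{A\}$, $\{C\}$ and $\{B,D\}$, and Theorem 1 gives

$$Q[\{B,D\}]=P(b|a)P(d|a,b,c).$$

Since $B$ is not an effective parent of $D$, Lemma 1 shows that the sum over $b$ is $Q[\{D\}]$, a function of $c$ and $d$. This is (1).

### 4.2 The general procedure

Fix a topological order $V_1<\dots<V_n$ and put $V^{(i)}=\{V_1,\dots,V_i\}$. For each $i$, the procedure of Tian and Pearl takes the following steps.

**(A1)** Let $S$ be the c-component of $V_i$ in $G(V^{(i)})$. Compute $Q[S]=\prod_{V_j\in S}P(v_j|v^{(j-1)})$. Report that $V_i$ is independent of $V^{(i)}\setminus Pa^+(S)$ given $Pa^+(S)\setminus\{V_i\}$.

**(A2)** For each $W\ni V_i$ that is ancestral in $G(S)$, let $T$ be the c-component of $V_i$ in $G(W)$.

- Compute $Q[W]=\sum_{s\setminus w}Q[S]$, and report that it depends only on $Pa^+(W)$.
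- Report that $Q[W]/\sum_{v_i}Q[W]$ depends only on $Pa^+(T)$.
- If $T\ne S$, compute $Q[T]$ from $Q[W]$ by (4), and repeat (A2) with $T$ in place of $S$.

**Corollary 1** *Wherever no division by zero occurs, the computed expressions are correct and the reported constraints hold.*

*Proof:* Lemma 1(b) gives $Q[V^{(j)}]=P(v^{(j)})$. Theorem 1 with $H=V^{(i)}$ then gives the formula in (A1). It also shows that $P(v_i|v^{(i-1)})$ depends only on $Pa^+(S)$, which is the reported independence. The first item of (A2) is Lemma 1. Since $V_i$ is last in $W$, the other two items are Theorem 1 with $H=W$. □

## 5 Invariance under Projection

The *projection* of $G$ [Verma, 1993] is a graph over $V$. It has an edge $X\to Y$ when $X$ is an effective parent of $Y$. It has an edge $X\leftrightarrow Y$ when $G$ contains a divergent path $X\leftarrow\cdots\leftarrow N\to\cdots\to Y$ whose internal nodes are all hidden. The c-components of $H$ in the projection are the classes connected by bidirected paths within $H$.

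**Theorem 2** [Tian and Pearl, 2002, Section 5] *Every $H\subseteq V$ has the same set $Pa^+(H)$, the same ancestral relations and the same c-components in $G$ as in its projection. Hence the procedure finds the same constraints in both.*

*Proof:* The first two are determined by the effective-parent relation, which is the parent relation of the projection.

For $X\in H$, let $A_X$ consist of $X$ and its ancestors in $G^*$. Each $A_X$ is connected, and every node and edge of $G^*(H)$ lies within one of them. So two members of $H$ are connected in $G^*(H)$ exactly when they are joined by a chain in $H$ whose consecutive sets $A_X$ intersect.

It remains to show, for $X\ne Y$, that $A_X$ meets $A_Y$ exactly when $X\leftrightarrow Y$. The source of a divergent path lies in both sets. Conversely, take the topologically last node of $A_X\cap A_Y$. Directed paths in $G^*$ from it to $X$ and to $Y$ share no other node. Since observed nodes are childless in $G^*$, these paths form a divergent path with hidden internal nodes. □

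## 6 Conclusion

Cutting the arrows that leave observed variables turns the values $Q[S](v)$ into probabilities under one distribution, and turns c-components into independent blocks. The decomposition theorem then follows from the chain rule.

Tian and Pearl left open whether there are further equality constraints. Evans (2018) showed that there are none when the observed domains are finite. The Appendix proves this for the identities of Lemma 1 and Theorem 1(i), applied recursively. The equivalence of the recursive description with the output of the procedure is due to Richardson et al. (2023) and is not reproved here.

## Appendix: Proof of the Converse

Let each $X\in V$ have domain $\{0,\dots,n_X-1\}$, with $n_X\ge2$. A *sink* of $R\subseteq V$ is a member of $R$ that is not an effective parent of any member. Call $R$ *connected* if it has exactly one c-component. Call it *reachable* if it arises from $V$ by repeatedly passing to a c-component or deleting a sink.

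A distribution $p$ is *nested* if there are functions $q[R]$ of $Pa^+(R)$, one for each reachable $R$, such that:

- $q[V]=p$ and $q[\emptyset]=1$;
- $q[R]=\prod_jq[R_j]$, where the $R_j$ are the c-components of $R$;
- $\sum_xq[R]=q[R\setminus\{X\}]$ for each sink $X$ of $R$.

By Lemma 1 and Theorem 1(i), every distribution generated by $G$ is nested.

**Theorem 3** [Evans, 2018] *If a polynomial in the probabilities $p(v)$ vanishes on every distribution generated by $G$, with arbitrary finite hidden domains, then it vanishes on every nested distribution.*

Step 1 below uses the parameters of Evans and Richardson (2019). Counting dimensions near the uniform distribution, with products as in Step 3, is Evans's strategy. Random parities on a spanning tree were used for another purpose by Shpitser and Pearl (2006).

*Proof:* Consider the pairs $(C,a)$ in which $C$ is reachable and connected, and $a$ is a value of $V$ that is zero outside $Pa^+(C)$ and nonzero at every sink of $C$. Let $d$ be the number of such pairs.

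*Step 1: $d$ parameters suffice.* We rewrite $q[R](v)$ for nonempty $R$. If $R$ is not connected, factor it. If $R$ is connected and $v$ is zero at a sink $X$, replace $q[R](v)$ by $q[R\setminus\{X\}]-\sum_{x\ne0}q[R]$. Otherwise $q[R](v)$ equals one of the $d$ numbers $q[C](a)$. Each rewriting lowers $|R|$, or keeps $R$ and lowers the number of sinks at zero. So all nested distributions lie in the image of one polynomial map $\Phi$ in $d$ variables.

*Step 2: $a$ determines $C$.* Suppose $(C,a)$ and $(C',a)$ are both pairs. A sink of $C\cup C'$ is a sink of $C$ or of $C'$, so $a$ is nonzero there. It therefore lies in $Pa^+(C)\cap Pa^+(C')$ and, being a sink, in $C\cap C'$. In particular $C$ meets $C'$, so $C\cup C'$ is connected.

Follow a sequence of reductions from $V$ to $C$. Passing to a c-component retains $C\cup C'$, because that set is connected. Deleting a sink outside $C$ also retains it, because all sinks of $C\cup C'$ lie in $C$. Hence $C'\subseteq C$, and by symmetry $C=C'$. We write $C_a$ for this set.

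*Step 3: $d$ independent directions.* For each $X$, choose a basis $\varphi_{X,0},\dots,\varphi_{X,n_X-1}$ of the real functions of $x$, with $\varphi_{X,0}=1$ and the others summing to zero. Choose also a nowhere vanishing function $g_X$ of $x$ that sums to zero. By Step 2, the $d$ products $\varphi_a(v)=\prod_{X\in V}\varphi_{X,a_X}(x)$ are linearly independent.

We can write $\varphi_a=\prod_{X\in C_a}f_{X,a}$, where $f_{X,a}$ depends only on $Pa^+(\{X\})$ and sums to zero over $x$. Start with $f_{X,a}=\varphi_{X,a_X}$ at the sinks of $C_a$, and $f_{X,a}=g_X$ at its other members. Every $Y\in Pa^+(C_a)$ that is not a sink of $C_a$ is an effective parent of some $X\in C_a$. Multiply one such $f_{X,a}$ by $\varphi_{Y,a_Y}/g_Y$ if $Y\in C_a$, and by $\varphi_{Y,a_Y}$ otherwise.

*Step 4: $G$ generates these directions.* For each $a$, Theorem 2 provides a spanning tree of $C_a$ made of bidirected edges. Give each edge of each tree its own independent fair sign, drawn at the source of a divergent path for that edge. Let every hidden variable record its own signs and the values of its parents. Then $X$ can read its effective parents, and also the product $\sigma_{X,a}$ of the signs on its edges in tree $a$. For small $t_a>0$, give $X$ the table

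$$\frac1{n_X}\Big(1+\sum_{\{a|X\in C_a\}}t_a^{1/|C_a|}\,\sigma_{X,a}\,f_{X,a}\Big).$$

For $S\subseteq C_a$, the product $\prod_{X\in S}\sigma_{X,a}$ equals $1$ if $S=\emptyset$ or $S=C_a$. Otherwise some tree edge leaves $S$, and the product has mean zero. Multiplying the tables and averaging over the signs therefore gives

$$P(v)=\frac1{\prod_Xn_X}\ \sum_J\ \prod_{a\in J}t_a\varphi_a(v), \tag{6}$$

where $J$ ranges over the families whose sets $C_a$ are pairwise disjoint. This is a polynomial map of $t$, and by Step 3 its Jacobian at $t=0$ has rank $d$.

An open box of values of $t$ is Zariski dense, so the distributions (6) have a complex Zariski closure of dimension $d$. By Step 1, it lies in the closure of the image of $\Phi$, which is irreducible and has dimension at most $d$. A proper closed subset of an irreducible variety has smaller dimension, so the two closures coincide. A polynomial vanishing on the distributions (6) thus vanishes on every nested distribution. □

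## References

Proposition numbers refer to the arXiv versions.

[Correa et al., 2021] J. Correa, S. Lee, and E. Bareinboim. Nested counterfactual identification from arbitrary surrogate experiments. *NeurIPS*.

[Evans, 2016] R. J. Evans. Graphs for margins of Bayesian networks. *Scandinavian Journal of Statistics*, 43. arXiv:1408.1809.

[Evans, 2018] R. J. Evans. Margins of discrete Bayesian networks. *Annals of Statistics*, 46. arXiv:1501.02103.

[Evans and Richardson, 2019] R. J. Evans and T. S. Richardson. Smooth, identifiable supermodels of discrete DAG models with latent variables. *Bernoulli*, 25. arXiv:1511.06813.

[Richardson et al., 2023] T. S. Richardson, R. J. Evans, J. M. Robins, and I. Shpitser. Nested Markov properties for acyclic directed mixed graphs. *Annals of Statistics*, 51. arXiv:1701.06686.

[Richardson and Robins, 2013] T. S. Richardson and J. M. Robins. Single world intervention graphs (SWIGs). CSSS Working Paper 128, University of Washington.

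[Robins, 1986] J. M. Robins. A new approach to causal inference in mortality studies with a sustained exposure period. *Mathematical Modelling*, 7.

[Shpitser and Pearl, 2006] I. Shpitser and J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*.

[Shpitser et al., 2020] I. Shpitser, T. S. Richardson, and J. M. Robins. Multivariate counterfactual systems and causal graphical models. arXiv:2008.06017.

[Tian and Pearl, 2002] J. Tian and J. Pearl. On the testable implications of causal models with hidden variables. *UAI*.

[Verma, 1993] T. S. Verma. Graphical aspects of causal models. Technical Report R-191, UCLA.

[Verma and Pearl, 1990] T. S. Verma and J. Pearl. Equivalence and synthesis of causal models. *UAI*.

[Zhang and Wang, 2024] X. Zhang and Y. Wang. On the physics of nested Markov models: a generalized probabilistic theory perspective. arXiv:2411.11614.

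[Zhao, 2025] Q. Zhao. On statistical and causal models associated with acyclic directed mixed graphs. arXiv:2501.03048.
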